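\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\Lap}{\mathcal L}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Convergence threshold and stabilization of the PCTL algorithm for three-temperature linear systems with nonsymmetric coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The physical-variable based coarsening two-level (PCTL) algorithm converges for symmetric three-temperature linear systems, and Hao, Huang and Xu bounded its convergence factor. We ask how much asymmetry of the coupling terms it tolerates. We keep their other assumptions, namely symmetric M-matrix diagonal blocks and strict row diagonal dominance, and study the stationary iteration with exact block solves. Let $\varepsilon$ be the relative asymmetry and let $\mu_s<1$ be their coupling parameter. We prove convergence for $\varepsilon\le\frac13\sqrt{(1-\mu_s)/\mu_s}$ and show that this threshold is sharp up to an absolute constant. For almost every layered medium of a fixed even period on a ring of $n$ cells, with row sums of order $n^{-2}$, the spectral radius grows at least linearly in $n$. We then construct a modified algorithm that converges for every asymmetry. Its convergence factor has a bound that depends only on the ratio of diffusion entries to coupling entries. The price is a longer setup phase.
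\end{abstract}

\section{Introduction}\label{sec:intro}

This paper determines, up to a constant, how much asymmetry the physical-variable based coarsening two-level (PCTL) algorithm \cite{XMA} can tolerate. The algorithm solves the three-temperature (3-T) linear systems of radiation hydrodynamics,
\begin{equation}\label{eq:main}
Ax:=\begin{bmatrix}A_r&0&-C_r\\0&A_i&-C_i\\-B_r&-B_i&A_e\end{bmatrix}
\begin{bmatrix}x_r\\x_i\\x_e\end{bmatrix}
=\begin{bmatrix}b_r\\b_i\\b_e\end{bmatrix}=:b .
\end{equation}
The blocks are $n\times n$, and $r,i,e$ stand for radiation, ions and electrons. In the notation of \cite{HHX}, $C_\alpha=-D_{\alpha e}$ and $B_\alpha=-D_{e\alpha}$. We always assume the three properties listed there.
\begin{itemize}
\item[(1)] Each $A_\alpha=(a^\alpha_{jk})$ is a symmetric positive definite (SPD) M-matrix.
\item[(2)] The matrices $B_\alpha$ and $C_\alpha$ are diagonal with positive diagonal entries.
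\item[(3)] The rows of $A$ are strictly diagonally dominant, that is, $A\one>0$.
\end{itemize}
We do not assume $B_\alpha=C_\alpha$.

The PCTL algorithm takes the electron temperature as the coarse variable, so it needs only solvers for scalar diffusion problems. It has an adaptive version \cite{HYX} and a multigroup version \cite{Yue}. Hao, Huang and Xu \cite{HHX} estimated its convergence factor under the extra assumption $B_\alpha=C_\alpha$. The algorithm is also used, as a preconditioner, when this assumption fails: in the systems of \cite{Yue}, the electron--ion coupling is symmetric and the electron--radiation coupling is not. We know of no convergence analysis of the PCTL algorithm with nonsymmetric coupling.

One might expect a small asymmetry to be harmless. Under (1)--(3) alone, the smoother still converges, and the coarse matrix is still an SPD M-matrix. We show that no fixed amount of asymmetry is harmless. The deciding quantity is
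\[
t=\varepsilon\sqrt{\mu_s/(1-\mu_s)},
\]
where $\varepsilon$ is the relative asymmetry and $\mu_s$ is the coupling parameter of \cite{HHX}; see \eqref{eq:par}. Our results concern the stationary iteration with exact block solves.
\begin{itemize}
\item The algorithm converges if $t\le1/3$. For $\varepsilon\le1$ its spectral radius is at most $1+6t$ (Theorem~\ref{thm:conv}).
\item Both statements are sharp up to absolute constants, already on a one-dimensional periodic mesh with $B_i=C_i$ (Theorem~\ref{thm:div}). Among layered media of a fixed even period with row sums of order $n^{-2}$, divergence for large $n$ is generic (Theorem~\ref{thm:generic}).
\item A modified algorithm, whose coarse matrix has the same sparsity, converges for every system satisfying (1)--(3). Its convergence factor has a bound that involves only the ratio $\nu$ of diffusion to coupling (Theorem~\ref{thm:stab}). It needs a weight vector, which the same iteration can compute (Theorem~\ref{thm:setup}).
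\end{itemize}
The last bound is independent of $\varepsilon$ and $\mu_s$. In contrast, the bound of \cite[Theorem 4.1]{HHX} requires $\varepsilon=0$ and tends to $1$ as $\mu_s\to1$.

Section~\ref{sec:pctl} defines the parameters and recalls the algorithm. Section~\ref{sec:conv} proves the threshold and its sharpness. Section~\ref{sec:stab} discusses the cause of the divergence and removes it, and Section~\ref{sec:concl} concludes.

\section{3-T linear systems and the PCTL algorithm}\label{sec:pctl}

\subsection{3-T linear systems}

System \eqref{eq:main} comes from one implicit, linearized time step for three diffusion equations that exchange energy. The off-diagonal entries of $A_\alpha$ represent conduction between cells. The matrices $B_\alpha$ and $C_\alpha$ represent exchange within a cell, and the row sums of $A$ come from the time derivative. From now on, sums and maxima over $\alpha$ run over $\{r,i\}$. Put $\Theta_\alpha=B_\alpha C_\alpha^{-1}$ and
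\begin{equation}\label{eq:par}
\begin{aligned}
\varepsilon&=\max_{\alpha,j}\max\{(\Theta_\alpha)_{jj},(\Theta_\alpha)_{jj}^{-1}\}-1,
&\qquad \mu_s&=\max_j\frac{(B_r+B_i)_{jj}}{(A_e\one)_j}<1,\\
\nu&=1+\max_{\alpha,j}\frac{\sum_{k\ne j}|a^\alpha_{jk}|}{(C_\alpha)_{jj}},
& t&=\varepsilon\sqrt{\frac{\mu_s}{1-\mu_s}} .
\end{aligned}
\end{equation}
The number $\mu_s/(1-\mu_s)$ measures the time step in units of the exchange time. In the symmetric case, $\nu$ is at most the parameter $\mu_1$ of \cite[Theorem 4.1]{HHX}.

\subsection{PCTL algorithm}

We use the cycle of \cite{HHX}. For nonsymmetric $A$, the transfer operators are chosen as in \cite{Yue}.

\begin{algorithm}[PCTL]\label{alg:pctl}
\emph{Setup phase.} Compute $p^\alpha=A_\alpha^{-1}C_\alpha\one$. Set $P_\alpha=\diag(p^\alpha)$, $P=(P_r,P_i,I)^T$ and $A_c=P^TAP$.

\emph{Solve phase.} Repeat the following steps.
\begin{enumerate}
\item Set $x_\alpha\leftarrow A_\alpha^{-1}(b_\alpha+C_\alpha x_e)$ for $\alpha=r,i$, and then $x_e\leftarrow A_e^{-1}(b_e+B_rx_r+B_ix_i)$.
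\item Set $x\leftarrow x+PA_c^{-1}P^T(b-Ax)$.
\item Perform the updates of step 1 in reverse order.
\end{enumerate}
\end{algorithm}

We denote the error propagation matrix of one cycle by $E_{PCTL}$.

\section{Convergence and divergence of the PCTL algorithm}\label{sec:conv}

Inequalities between vectors are entrywise. Between symmetric matrices they refer to the semidefinite order. We write $\rho(\cdot)$ for the spectral radius and $\|u\|_M^2=u^*Mu$ for $M\ge0$. Given weights $g_{jk}$, we define the matrix $\Lap(g)$ by
\[
(\Lap(g)u)_j=\sum_{k\neq j} g_{jk}(u_j-u_k).
\]
If the weights are symmetric and nonnegative, we call $\Lap(g)$ a Laplacian. In that case $u^*\Lap(g)u=\sum_{j<k}g_{jk}|u_j-u_k|^2$.

\subsection{Nonsymmetric two-grid methods}

For SPD matrices, a Galerkin coarse correction is an orthogonal projection, and it cannot destroy the convergence of the smoother. Without symmetry, the projection is oblique. Notay characterized the eigenvalues of the two-grid matrix and bounded its field of values \cite{N10,N20}. He also analyzed aggregation with damped Jacobi smoothing for M-matrices with nonnegative row and column sums \cite{N12}. More recent results treat nonsymmetric positive definite matrices \cite{XuX} and optimal transfer operators \cite{NR}.

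These results do not decide whether Algorithm~\ref{alg:pctl} converges. Its transfer operators are prescribed, and (1)--(3) give no control of the column sums. We therefore start from an exact reduction to the electron unknowns. Define
\[
W_\alpha=P_\alpha C_\alpha,\qquad L_\alpha=P_\alpha A_\alpha P_\alpha-W_\alpha,\qquad
N_\alpha=W_\alpha-W_\alpha(L_\alpha+W_\alpha)^{-1}W_\alpha ,
\]
and let $W,L,N$ be their sums over $\alpha$. Define also
\[
V=\sum_\alpha B_\alpha P_\alpha,\qquad A_0=A_e-V,\qquad S=A_e-\sum_\alpha B_\alpha A_\alpha^{-1}C_\alpha .
\]
Properties (1)--(3) give $0<p^\alpha\le\one$. Since $L_\alpha\one=0$, each $L_\alpha$ is a Laplacian. The matrix $N_\alpha$ is the parallel sum \cite{AD} of $L_\alpha$ and $W_\alpha$. Completing the square gives
\begin{equation}\label{eq:parsum}
u^*N_\alpha u=\min_y\big(\|y\|_{L_\alpha}^2+\|u-y\|_{W_\alpha}^2\big),
\qquad\text{so}\qquad 0\le N_\alpha\le W_\alpha .
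\end{equation}
The symmetric matrix $\mu_sA_e-V$ has nonpositive off-diagonal entries and nonnegative row sums. Hence
\begin{equation}\label{eq:V}
V\le\mu_sA_e,\qquad A_0\ge(1-\mu_s)A_e,\qquad V\le\frac{\mu_s}{1-\mu_s}A_0 .
\end{equation}
The Schur complement $S$ has nonpositive off-diagonal entries and $S\one=A_0\one>0$, so it is a nonsingular M-matrix.

\begin{lemma}\label{lem:red}
We have $A_c=A_0+L$ and $S=A_0+\sum_\alpha\Theta_\alpha N_\alpha$. In particular, $A_c$ is an SPD M-matrix. Moreover, $\rho(E_{PCTL})=\rho(E)$, where
\begin{equation}\label{eq:E}
E=I-XS,\qquad X=A_e^{-1}+A_e^{-1}VA_c^{-1}WA_e^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Expanding $P^TAP$ gives $A_e+\sum_\alpha(P_\alpha A_\alpha P_\alpha-P_\alpha C_\alpha-B_\alpha P_\alpha)=A_0+L$. From $A_\alpha^{-1}=P_\alpha(L_\alpha+W_\alpha)^{-1}P_\alpha$ we get $B_\alpha A_\alpha^{-1}C_\alpha=\Theta_\alpha(W_\alpha-N_\alpha)$, which proves the formula for $S$.

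Let $u$ be the electron part of the error, and put $g=A_e^{-1}Su$. After step 1, the error is $(A_r^{-1}C_ru,\,A_i^{-1}C_iu,\,u-g)$, and $A$ maps it to $(C_rg,C_ig,0)$. Step 2 therefore subtracts $Pv$, where $v=A_c^{-1}Wg$. After step 3, the electron error is $u'=u-g-A_e^{-1}Vv=Eu$, and the other two parts are $A_\alpha^{-1}C_\alpha u'$. Thus $E_{PCTL}$ is block triangular with diagonal blocks $0,0,E$.
\end{proof}

Without the coarse correction, a smoothing sweep multiplies the electron error by $I-A_e^{-1}S$. This matrix has nonnegative entries and row sums $A_e^{-1}V\one\le\mu_s\one$. So the smoother alone always converges, with factor at most $\mu_s$.

\subsection{A sufficient condition for convergence}

We compare $S$ and $X$ with the SPD matrices
\[
S_0=A_0+N,\qquad X_0=A_e^{-1}+A_e^{-1}VA_c^{-1}VA_e^{-1},
\]
and we write $Z=S-S_0=\sum_\alpha(\Theta_\alpha-I)N_\alpha$. The associated norms split as
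\begin{equation}\label{eq:split}
\|u\|_{S_0}^2=\|u\|_{A_0}^2+\|u\|_N^2,\qquad
\|y\|_{X_0}^2=\|y\|_{A_e^{-1}}^2+\|VA_e^{-1}y\|_{A_c^{-1}}^2 .
\end{equation}

\begin{lemma}\label{lem:pert}
For all $u,v,h,y\in\mathbb C^n$,
\begin{gather}
|v^*Zu|\le\varepsilon\|v\|_V\|u\|_N\le t\|v\|_{A_0}\|u\|_N,\label{eq:a}\\
|h^*(X-X_0)y|\le t\,\|VA_e^{-1}h\|_{A_c^{-1}}\|y\|_{A_e^{-1}}.\label{eq:b}
\end{gather}
In addition,
\begin{equation}\label{eq:c}
(1-\mu_s)S_0^{-1}\le A_e^{-1}\le X_0\le(1+\varepsilon\mu_s)S_0^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Each diagonal entry $\theta$ of $\Theta_\alpha$ satisfies $|\theta-1|\le\varepsilon$ and $|\theta^{-1}-1|\le\varepsilon$. Hence $(\theta-1)^2\le\varepsilon^2\theta$. Since $N_\alpha\le W_\alpha$ and $V=\sum_\alpha\Theta_\alpha W_\alpha$, we obtain $\sum_\alpha\|(\Theta_\alpha-I)v\|_{N_\alpha}^2\le\varepsilon^2\|v\|_V^2$. The Cauchy--Schwarz inequality and \eqref{eq:V} now give \eqref{eq:a}.

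The diagonal matrices $W$ and $V$ satisfy $|W-V|\le\varepsilon V$. By \eqref{eq:V}, $A_c^{-1}\le A_0^{-1}\le\frac{\mu_s}{1-\mu_s}V^{-1}$. Therefore $\|(W-V)g\|_{A_c^{-1}}\le t\|g\|_V\le t\|g\|_{A_e}$. Taking $g=A_e^{-1}y$ proves \eqref{eq:b}.

The first two inequalities in \eqref{eq:c} follow from \eqref{eq:V} and \eqref{eq:split}. For the third, note that $VA_e^{-1}V\ge2V-A_e$, so $A_c+VA_e^{-1}V\ge L+V$. The Woodbury formula gives
\[
X_0^{-1}=A_e-V(A_c+VA_e^{-1}V)^{-1}V\ge A_0+N',\qquad N':=V-V(L+V)^{-1}V .
\]
Formula \eqref{eq:parsum} also holds for the triple $N',L,V$. Since $W\le(1+\varepsilon)V$, it gives $N\le(1+\varepsilon)N'$. From $N'\le V$ and \eqref{eq:V} we get $N'\le\mu_s(A_0+N')$. Hence $S_0\le(1+\varepsilon\mu_s)(A_0+N')\le(1+\varepsilon\mu_s)X_0^{-1}$.
\end{proof}

\begin{theorem}\label{thm:conv}
Let the system \eqref{eq:main} satisfy (1)--(3).
\begin{itemize}
\item[(i)] If $\varepsilon\le\frac13\sqrt{(1-\mu_s)/\mu_s}$, that is, if $t\le\frac13$, then
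\[
\rho(E_{PCTL})\le\sqrt{1-(1-\mu_s)/9}<1 .
\]
\item[(ii)] If $\varepsilon\le1$, then $\rho(E_{PCTL})\le1+6t$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $XSu=\omega u$ with $\|u\|_{S_0}=1$. Put $y=Su$ and $\zeta=u^*Zu$. By \eqref{eq:split} and \eqref{eq:a}, $|\zeta|\le t/2\le1/6$. By \eqref{eq:split} and \eqref{eq:b}, $y^*Xy=(1+\zeta')\|y\|_{X_0}^2$ for some $\zeta'$ with $|\zeta'|\le1/6$. Since $y^*Xy=\omega\,y^*u=\omega(1+\bar\zeta)$, we have
\[
\omega=\frac{1+\zeta'}{1+\bar\zeta}\,\|y\|_{X_0}^2 .
\]
Thus $|\arg\omega|\le2\arcsin\frac16$, and so $2\cos\arg\omega\ge17/9$.

Let $\varrho=|1+\zeta|\in[\frac56,\frac76]$. We have $|\zeta|\le\|Zu\|_{S_0^{-1}}\le t$, so
\[
\|y\|_{S_0^{-1}}^2=\varrho^2+\|Zu\|_{S_0^{-1}}^2-|\zeta|^2\in[\varrho^2,\varrho^2+\tfrac19].
\]
Also $\varepsilon\mu_s=t\sqrt{\mu_s(1-\mu_s)}\le1/6$. Hence \eqref{eq:c} yields
\[
\tfrac{25}{36}(1-\mu_s)\le|\omega|\le\tfrac{49}{36}\big(\varrho+\tfrac1{9\varrho}\big)\le\tfrac{49}{36}\cdot\tfrac{53}{42}<1.72 .
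\]
It follows that
\[
1-|1-\omega|^2=|\omega|(2\cos\arg\omega-|\omega|)\ge\tfrac{25}{36}\big(\tfrac{17}9-1.72\big)(1-\mu_s)\ge\tfrac19(1-\mu_s).
\]

(ii) Write $E=(I-X_0S_0)-X_0Z-(X-X_0)S$. Since $0\le X_0\le2S_0^{-1}$, the first two terms have $S_0$-norms at most $1$ and $2t$. If $\|u\|_{S_0}=1$, then \eqref{eq:c} and the first inequality in \eqref{eq:a} give $\|Su\|_{A_e^{-1}}\le\sqrt2+1$. By \eqref{eq:split}, \eqref{eq:b} and \eqref{eq:c}, the third term has norm at most $\sqrt2(\sqrt2+1)t\le4t$.
\end{proof}

\subsection{Sharpness of the condition}

Consider a ring of $n\ge4$ cells, and put $\xi=2\pi/n$. For a sequence $\kappa$, let $\Lap(\kappa)$ be the Laplacian with weight $\kappa_j$ between cells $j$ and $j+1$. We study the systems
\begin{equation}\label{eq:ring}
\begin{aligned}
A_\alpha&=\Lap(\kappa^\alpha)+\xi^2\diag(m^\alpha)+C_\alpha\quad(\alpha=r,i),\\
A_e&=\Lap(\kappa^e)+\xi^2\diag(m^e)+B_r+B_i,\qquad B_i=C_i .
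\end{aligned}
\end{equation}
The data are nine positive sequences: the three $\kappa$'s, the three $m$'s, and the diagonals of $B_r,C_r,C_i$. Properties (1)--(3) hold. This scaling describes a time step in which heat diffuses across the ring, while exchange acts over the width of a cell.

Our first example has period two. Let $\sigma_j=(-1)^j$, $0<\eta<1$, $0<\varepsilon\le1$ and $d=\varepsilon/(2+\varepsilon)\le1/3$. Take
\begin{equation}\label{eq:ex}
\begin{gathered}
\kappa^r=\kappa^i=\tfrac18,\qquad \kappa^e_j=\tfrac14(1+\eta\sigma_j),\qquad m^r=m^i=\tfrac12,\qquad m^e=1,\\
C_r=C_i=\tfrac12I,\qquad (B_r)_{jj}=\frac12\cdot\frac{1-d\sigma_j}{1+d\sigma_j}.
\end{gathered}
\end{equation}
This system has asymmetry $\varepsilon$, and
\begin{equation}\label{eq:ext}
\nu=\frac32,\qquad t=\frac{\varepsilon}{\xi\sqrt{1-d}}\ge\frac{\varepsilon n}{2\pi}.
\end{equation}
For small $\eta$ and $\varepsilon$, it is a small relative perturbation of a symmetric system with constant coefficients.

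\begin{theorem}\label{thm:div}
There is an absolute constant $c_0$ such that, for every even $n\ge4$, the system \eqref{eq:ring}--\eqref{eq:ex} satisfies
\[
\rho(E_{PCTL})\ge\frac{\eta\,t}{125}-c_0 .
\]
Consequently, there is an absolute constant $c_1$ such that, for each $\varepsilon\in(0,1]$, the PCTL algorithm diverges on some system with asymmetry $\varepsilon$ and $t\le c_1$.
\end{theorem}

\begin{proof}
Put $B=B_r+B_i=\diag(1+d\sigma_j)^{-1}$, $F=A_e^{-1}B$ and $K=A_r^{-1}C_r=A_i^{-1}C_i$. Here $P_r=P_i=pI$ with $p=(1+\xi^2)^{-1}$. Hence $W=pI$ and $V=pB$, and Lemma~\ref{lem:red} gives
\begin{gather*}
E=FK-p^2FA_c^{-1}(I-FK),\\
A_c=\Lap(\kappa^e)+p^2\Lap(\tfrac14)+\xi^2I+(1-p)B .
\end{gather*}
All these matrices preserve the plane with basis $(e^{\ii\xi j})_j$, $(\sigma_je^{\ii\xi j})_j$. For the rest of the proof we restrict them to this plane. With $\beta=\frac\eta2\sin\xi$, we have
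\[
\Lap(\tfrac14)=\begin{bmatrix}\sin^2\frac\xi2&0\\0&\cos^2\frac\xi2\end{bmatrix},\quad
\Lap(\kappa^e)=\begin{bmatrix}\sin^2\frac\xi2&\ii\beta\\-\ii\beta&\cos^2\frac\xi2\end{bmatrix},\quad
B^{-1}=\begin{bmatrix}1&d\\d&1\end{bmatrix}.
\]
The following expansions as $\xi\to0$ are uniform for $\eta\in[0,1]$ and $d\in[0,\frac13]$, because $A_e\ge\frac34I$ and $A_r\ge\frac12I$.

Write $z(x,y)=(1+\ii\beta x,\ \ii\beta y)^T$ and $z_0=z(0,\frac12)$. The determinant and the adjugate of $A_c$ are
\[
\det A_c=\Delta\xi^2+O(\xi^3),\qquad \operatorname{adj}A_c=2z_0z_0^*+O(\xi^2),
\]
where
\[
\Delta=3+\frac2{1-d^2}-\frac{\eta^2}4\in\Big[\frac{19}4,\frac{21}4\Big].
\]
For bounded $x,y$ we have $\Lap(\kappa^e)z(x,y)=(0,\ii\beta(y-1))^T+O(\xi^2)$. Also $F^{-1}=I+B^{-1}\Lap(\kappa^e)+O(\xi^2)$. Hence, up to $O(\xi^2)$,
\[
Fz(x,y)=z\Big(x+\frac{d(1-y)}2,\ \frac{1+y}2\Big),\qquad Kz(x,y)=z\Big(x,\frac y2\Big).
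\]
To this order, $Fz_0=z(\frac d4,\frac34)$ and $FKFz_0=z(\frac{9d}{16},\frac{11}{16})$. Therefore
\begin{equation}\label{eq:vec}
(I-FK)Fz_0=\frac{\ii\beta}{16}(-5d,\ 1)^T+O(\xi^2),
\end{equation}
and
\begin{equation}\label{eq:trace}
\tr E=-\frac{2z_0^*(I-FK)Fz_0}{\det A_c}+O(1)=\frac{5\ii\,\eta d}{16\Delta\,\xi}+O(1).
\end{equation}
One of the two eigenvalues has modulus at least $\frac12|\tr E|\ge5\eta d/(168\xi)-O(1)$. Since $\varepsilon\le3d$, \eqref{eq:ext} gives $t\le3.7d/\xi$. This proves the bound for small $\xi$. For the remaining values of $\xi$, the number $t$ is bounded, and it suffices to enlarge $c_0$.

For the last claim, take $\eta=\frac12$ and the least even $n\ge4$ with $t\ge250(c_0+2)$. Increasing $n$ by two increases $t$ by less than $1$, so $c_1=250(c_0+2)+1$ works.
\end{proof}

\begin{remark}
The cycle in \cite{Yue} relaxes the electrons first, then the other variables, and ends with the coarse correction. As a stationary iteration it also diverges on \eqref{eq:ex} for large $n$. Indeed, from one electron solve to the next, the electron error is multiplied by $E'=FK-pFA_c^{-1}A_e(I-FK)$. On the same plane, \eqref{eq:vec} gives $\tr E'=3\ii\eta d/(8(1-d^2)\Delta\xi)+O(1)$.
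\end{remark}

Next we show that the divergence does not depend on the special values in \eqref{eq:ex}.

\begin{theorem}\label{thm:generic}
Fix an even integer $\ell\ge2$, and let the nine sequences in \eqref{eq:ring} be $\ell$-periodic and independent of $n$. For Lebesgue-almost every choice of these data in $(0,\infty)^{9\ell}$, there is $c>0$ such that $\rho(E_{PCTL})\ge cn$ for all sufficiently large multiples $n$ of $\ell$.
\end{theorem}

\begin{proof}
The vectors $p^\alpha$ are $\ell$-periodic. So all matrices in \eqref{eq:E} preserve the space of vectors $(e^{\ii\xi j}y_j)_j$ with $y$ being $\ell$-periodic. Their actions on $y$ are $\ell\times\ell$ matrices, and the formulas for these make sense for all small real $\xi\neq0$.

The vectors $p^\alpha$ and the restrictions of $A_r^{-1},A_i^{-1},A_e^{-1}$ and $A_c$ are jointly real-analytic in $\xi$ and the data, including at $\xi=0$. The restriction $A_c(\xi)$ is Hermitian. At $\xi=0$ it is the Laplacian of a connected cycle, so its kernel consists of the constants. Its smallest eigenvalue is at least $\xi^2\min_jm^e_j$. This eigenvalue is also $O(\xi^2)$, as one sees by testing with $y=\one$ and using $p^\alpha=\one+O(\xi^2)$. Hence $\xi^{-2}\det A_c(\xi)$ is analytic and positive near $\xi=0$. It follows that the restriction of $E$ satisfies
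\[
\tr E(\xi)=\tau_2\xi^{-2}+\tau_1\xi^{-1}+O(1),
\]
where $\tau_1$ and $\tau_2$ are real-analytic functions of the data.

For the data \eqref{eq:ex}, the space splits into $\ell/2$ invariant planes. They have the frequencies $\xi+2\pi l/\ell$ and $\xi+2\pi l/\ell+\pi$, for $0\le l<\ell/2$. The matrix $A_c(0)$ is singular only on the plane $l=0$, so the other planes contribute $O(1)$ to the trace. By \eqref{eq:trace}, $\tau_1\ne0$ for these data.

A real-analytic function on a connected open set that is not identically zero vanishes only on a null set. Whenever $\tau_1\neq0$, we have $\rho(E_{PCTL})\ge|\tr E(\xi)|/\ell\ge cn$ for large $n$.
\end{proof}

\section{Analysis of the divergence and a stabilized PCTL algorithm}\label{sec:stab}

\subsection{Influence of the asymmetry on the coarse matrix}

The following explanation is heuristic and is not used in the proofs. Suppose that the conductivities and the ratio $\Theta_r$ both vary in space. Then $S$ acts on long waves like a convection--diffusion operator, although no diagonal block contains convection. This is the ratchet effect known from Brownian motors \cite{Rei}. The matrix $A_c$ is symmetric and has no convection term. At frequency $\xi$, the coarse solve therefore divides a term of order $\varepsilon\xi$ by a term of order $\xi^2+(1-\mu_s)$. The largest value of this quotient has order $\varepsilon/\sqrt{1-\mu_s}$.

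This suggests two changes. The restriction should carry the convection to the coarse level, and the coarse matrix should receive enough artificial diffusion to control the remaining error. Both ideas have precedents. Restrictions built from a left vector appear, for example, in \cite{BMMRS}. Scaling an M-matrix so that it is dominant by both rows and columns is central to \cite{CKP,AJSS}. Our added term is an algebraic relative of streamline diffusion \cite{BH} and of partial symmetrization \cite{KMP}, where the error is also measured with the symmetric part of the preconditioner. What we add is the explicit weight \eqref{eq:h}. It has no free parameter, it vanishes for symmetric systems with the weight vector $\one$, and it is always sufficient.

Call $w\in\mathbb R^n$ \emph{admissible} if, with $\Omega=\diag(w)$,
\begin{equation}\label{eq:adm}
w>0\qquad\text{and}\qquad\Omega S\one+S^Tw>0 .
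\end{equation}
Such vectors exist, for example $w=S^{-T}\one$. Given an admissible $w$, put
\[
q^\alpha=A_\alpha^{-1}B_\alpha w>0,\qquad Q_\alpha=\diag(q^\alpha),\qquad R=(Q_r,Q_i,\Omega).
\]
For each $\alpha$, define the positive diagonal matrices
\[
\hat B_\alpha=\Omega B_\alpha P_\alpha,\qquad \hat C_\alpha=Q_\alpha C_\alpha,\qquad \Sigma_\alpha=\tfrac12(\hat B_\alpha+\hat C_\alpha).
\]
For $j\ne k$, define the weights
\begin{gather}
g^\alpha_{jk}=\tfrac12|a^\alpha_{jk}|(q^\alpha_jp^\alpha_k+q^\alpha_kp^\alpha_j),\qquad
f^\alpha_{jk}=\tfrac12|a^\alpha_{jk}|(q^\alpha_jp^\alpha_k-q^\alpha_kp^\alpha_j),\notag\\
h^\alpha_{jk}=|f^\alpha_{jk}|(\varphi^\alpha_j+\varphi^\alpha_k),\qquad\text{where}\quad
\varphi^\alpha_j=\frac{\sum_{k\neq j}|f^\alpha_{jk}|}{(\Sigma_\alpha)_{jj}} .\label{eq:h}
\end{gather}
Let $G_\alpha=\Lap(g^\alpha)$ and $H_\alpha=\Lap(h^\alpha)$. The new coarse matrix is
\begin{equation}\label{eq:M}
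M=RAP+H_r+H_i .
\end{equation}
It has the same sparsity pattern as $A_c$. For a symmetric system, $w=\one$ is admissible and gives $R=P^T$ and $M=A_c$.

\begin{algorithm}[Stabilized PCTL]\label{alg:stab}
\emph{Setup phase.} Compute $P$, an admissible $w$, and the matrices $R$ and $M$. Set $x_\alpha\leftarrow A_\alpha^{-1}(b_\alpha+C_\alpha x_e)$ for $\alpha=r,i$.

\emph{Solve phase.} Repeat the following steps.
\begin{enumerate}
\item Set $x\leftarrow x+PM^{-1}R(b-Ax)$.
\item Set $x_\alpha\leftarrow A_\alpha^{-1}(b_\alpha+C_\alpha x_e)$ for $\alpha=r,i$.
\end{enumerate}
\end{algorithm}

There is no solve with $A_e$, so a cycle costs three scalar solves. Between cycles, the error has the form $(A_r^{-1}C_ru,A_i^{-1}C_iu,u)$, and $A$ maps it to $(0,0,Su)$. One cycle therefore multiplies $u$ by
\[
\widetilde E=I-M^{-1}\Omega S .
\]

\subsection{Convergence of the stabilized algorithm}

Put $T_\alpha=Q_\alpha A_\alpha P_\alpha$. Then
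\begin{equation}\label{eq:RAP}
RAP=\Omega A_e+\sum_\alpha(T_\alpha-\hat B_\alpha-\hat C_\alpha),\qquad
\Omega S=\Omega A_e-\sum_\alpha\hat B_\alpha T_\alpha^{-1}\hat C_\alpha .
\end{equation}
Subtracting the two identities gives
\begin{equation}\label{eq:Y}
M-\Omega S=Y_r+Y_i,\qquad Y_\alpha:=(T_\alpha-\hat B_\alpha)T_\alpha^{-1}(T_\alpha-\hat C_\alpha)+H_\alpha .
\end{equation}
The main step is to bound this error by the diffusion contained in $M$, with a constant below one.

\begin{lemma}\label{lem:Y}
Let $\kappa_\nu=\sqrt{1-(4\nu-1)^{-2}}$. For $\alpha=r,i$ and all $u,v\in\mathbb R^n$,
\[
|v^TY_\alpha u|\le\kappa_\nu\,\|v\|_{G_\alpha+H_\alpha}\|u\|_{G_\alpha+H_\alpha}.
\]
\end{lemma}

\begin{proof}
We drop the index $\alpha$ and put $J=\Lap(f)$. The off-diagonal entries of $T$ are $-(g_{jk}+f_{jk})$. The definitions of $p$ and $q$ give $T\one=\hat C\one$ and $T^T\one=\hat B\one$. Since $g$ is symmetric and $f$ is antisymmetric,
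\[
T-\hat C=G+J,\qquad (T-\hat B)^T=G-J,\qquad \tfrac12(T+T^T)=G+\Sigma .
\]
Applying the Cauchy--Schwarz inequality in each row of $Ju$ gives
\[
\|Ju\|_{\Sigma^{-1}}^2\le\sum_j\varphi_j\sum_{k\ne j}|f_{jk}|(u_j-u_k)^2=\|u\|_H^2 .
\]
Hence $H':=H-J^T\Sigma^{-1}J\ge0$.

Let $z=T^{-1}(G+J)u$. Computing $z^TTz$ in two ways, we find
\begin{equation}\label{eq:z}
\|z\|_G^2+\|z\|_\Sigma^2=z^TGu+z^TJu .
\end{equation}
By \eqref{eq:Y},
\[
v^TYu=v^T(G-J)^Tz+v^THu=v^TGz+(Jv)^T\Sigma^{-1}(Ju-\Sigma z)+v^TH'u .
\]
The Cauchy--Schwarz inequality gives $|v^TYu|^2\le\|v\|_{G+H}^2\,\Phi$, where
\[
\Phi=\|z\|_G^2+\|Ju-\Sigma z\|_{\Sigma^{-1}}^2+\|u\|_{H'}^2 .
\]
Expanding the middle term and eliminating $z^TJu$ by \eqref{eq:z}, we obtain
\begin{equation}\label{eq:Phi}
\Phi=\|u\|_{G+H}^2-\big(\|u-z\|_G^2+\|z\|_\Sigma^2\big).
\end{equation}

It remains to bound the bracket from below. The equation for $p$ gives $a_{jj}p_j=C_{jj}+\sum_{k\ne j}|a_{jk}|p_k\le\nu C_{jj}$. Thus $T_{jj}\le\nu\hat C_{jj}\le2\nu\Sigma_{jj}$, that is, $G_{jj}\le(2\nu-1)\Sigma_{jj}$. A Laplacian is at most twice its diagonal, so $G\le(4\nu-2)\Sigma$. Since $|f_{jk}|\le g_{jk}$, we also have $\varphi_j\le2\nu-1$, and hence $H\le(4\nu-2)G$. Therefore
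\[
\|u\|_{G+H}^2\le(4\nu-1)\big(\|u-z\|_G+\sqrt{4\nu-2}\,\|z\|_\Sigma\big)^2
\le(4\nu-1)^2\big(\|u-z\|_G^2+\|z\|_\Sigma^2\big).
\]
Together with \eqref{eq:Phi}, this gives $\Phi\le\kappa_\nu^2\|u\|_{G+H}^2$.
\end{proof}

\begin{theorem}\label{thm:stab}
Let the system \eqref{eq:main} satisfy (1)--(3), with arbitrary asymmetry, and let $w$ be admissible. Put
\[
U=\tfrac12(M+M^T),\qquad\Gamma=\sum_\alpha(G_\alpha+H_\alpha),\qquad U_0=U-\Gamma .
\]
Then $M$ is a strictly row diagonally dominant M-matrix, and $U_0$ and $U$ are SPD. With $\gamma=\lambda_{\max}(U_0^{-1}\Gamma)$, Algorithm~\ref{alg:stab} satisfies
\[
\|\widetilde E\|_U\le\frac{\gamma}{1+\gamma}\,\kappa_\nu<\sqrt{1-\frac1{(4\nu-1)^2}} .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:Y} implies $Y_\alpha\one=Y_\alpha^T\one=0$. So \eqref{eq:Y} gives $M\one=\Omega S\one>0$ and $M^T\one=S^Tw$. By \eqref{eq:M} and \eqref{eq:RAP}, the off-diagonal entries of $M$ are nonpositive. This proves the first claim.

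The off-diagonal entries of $U_0$ are $\frac12(w_j+w_k)a^e_{jk}\le0$. Its row sums are $U_0\one=U\one=\frac12(\Omega S\one+S^Tw)$, which is positive by \eqref{eq:adm}. Hence $U_0$ and $U$ are SPD, and $\Gamma\le\frac\gamma{1+\gamma}U$.

Let $v=\widetilde Eu$, so that $Mv=(Y_r+Y_i)u$. By Lemma~\ref{lem:Y} and the Cauchy--Schwarz inequality,
\[
\|v\|_U^2=v^TMv=v^T(Y_r+Y_i)u\le\kappa_\nu\|v\|_\Gamma\|u\|_\Gamma\le\frac{\gamma}{1+\gamma}\kappa_\nu\|v\|_U\|u\|_U .\qedhere
\]
\end{proof}

In Theorems~\ref{thm:div} and~\ref{thm:generic}, $\nu$ does not depend on $n$. So the stabilized algorithm converges uniformly in $n$ on every family for which we proved divergence. For the system \eqref{eq:ex}, its convergence factor is below $\sqrt{24}/5$ for all $n$, $\eta$ and $\varepsilon$ considered there.

\subsection{Computation of the weight vector}

The admissible vector $S^{-T}\one$ is as hard to compute as the solution of \eqref{eq:main}. We avoid this circularity by repeatedly halving a diagonal shift, following the idea of \cite{CKP,AJSS}. Let $\chi$ be the largest diagonal entry of $A$, divided by the smallest number among the row sums of $A$ and the diagonal entries of $B_\alpha$ and $C_\alpha$.

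\begin{theorem}\label{thm:setup}
Let the system \eqref{eq:main} satisfy (1)--(3), and let $k_0\ge0$ be the least integer with
\[
2^{k_0+1}\ge1+\varepsilon(2+\varepsilon)\frac{\mu_s}{1-\mu_s}.
\]
Then an admissible vector can be computed in $k_0$ stages. Each stage uses $O(\nu^2\log(n\chi))$ exact solves with $A_r$, $A_i$ and the transpose of one matrix of the form \eqref{eq:M}.
\end{theorem}

\begin{proof}
Put $\Lambda=\diag(S\one)=\diag(A_0\one)$. For $s\ge1$, replacing $A_e$ by $A_e+(s-1)\Lambda$ preserves (1)--(3), $P$ and $\nu$. The new Schur complement is $S_s=S+(s-1)\Lambda$, and
\[
\Omega S_s\one+S_s^Tw=S_{2s}^Tw .
\]
Since $S_{2s}$ is a nonsingular M-matrix, $S_{2s}^Tw>0$ implies $w>0$. Thus $w$ is admissible for $S_s$ whenever
\begin{equation}\label{eq:inv}
S_{2s}^Tw\ge\tfrac12\Lambda\one .
\end{equation}

We have $C_\alpha A_\alpha^{-1}B_\alpha\one\le(1+\varepsilon)^2B_\alpha p^\alpha$, so $S^T\one\ge\Lambda\one-\varepsilon(2+\varepsilon)V\one$. Also $V\one\le\frac{\mu_s}{1-\mu_s}\Lambda\one$. Hence $w=\one$ satisfies \eqref{eq:inv} for $s=2^{k_0}$.

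Suppose that $w$ satisfies \eqref{eq:inv} for some $s\ge2$. Form $\Omega$, $M$, $U$ and $\widetilde E$ for the shifted system. Starting from $w'=0$, iterate
\[
y=\Lambda\one-S_s^Tw',\qquad w'\leftarrow w'+\Omega M^{-T}y,
\]
until the residual of $w'$ satisfies $|y|\le\frac12\Lambda\one$. Then $w'$ satisfies \eqref{eq:inv} with $s/2$ in place of $s$. After $k_0$ such stages, we reach $s=1$. Each step multiplies $y$ by $\widetilde E^T$, and Theorem~\ref{thm:stab} gives
\[
\|\widetilde E^T\|_{U^{-1}}=\|\widetilde E\|_U\le1-\frac1{32\nu^2}.
\]

To count the steps, scale $A$ so that the denominator of $\chi$ equals $1$. Then $I\le\Lambda\le\chi I$, and the numbers $1+\varepsilon$, $\nu$ and $\mu_s/(1-\mu_s)$ are at most $\chi$. In particular, $s\le1+\chi^3$. At the end of a stage, $s\one^T\Lambda w'=\one^TS_s^Tw'\le\frac32\tr\Lambda$. So every weight vector has entries at most $n\chi$, and $q^\alpha\le n\chi^2\one$. Since $H_\alpha\le(4\nu-2)G_\alpha$, it follows that $\|U\|_2\le(n\chi)^{O(1)}$. On the other hand, \eqref{eq:inv} gives $U\ge\diag(U\one)\ge\frac14I$. Thus $O(\nu^2\log(n\chi))$ steps reduce $\|y\|_2$ below $\frac12$, which meets the stopping rule.
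\end{proof}

\section{Conclusions}\label{sec:concl}

For 3-T systems satisfying (1)--(3), the asymmetry that the stationary PCTL iteration is guaranteed to tolerate has exact order $\sqrt{1-\mu_s}$ as $\mu_s\to1$. Beyond this level, the coarse correction can turn a convergent smoother into a divergent method. A weighted restriction and an explicit artificial diffusion give a cycle that converges for every asymmetry, with a bound independent of $\mu_s$. The proofs of Theorems~\ref{thm:conv}, \ref{thm:stab} and~\ref{thm:setup} use only sums over $\alpha$. They therefore hold, with the same constants, for any number of radiation groups, provided that each group is coupled only to the electrons and (1)--(3) hold.

The results have three limitations. They assume exact scalar solves and do not estimate iteration counts under Krylov acceleration. The best constant in the threshold remains unknown. Finally, $\nu$ grows when the mesh is refined at fixed physical coupling, as does the parameter $\mu_1$ of \cite{HHX}. In that regime the factor $\gamma/(1+\gamma)$ in Theorem~\ref{thm:stab} still applies, but we have not proved a mesh-independent a priori bound for it.

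\end{document}
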